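# Limits of Vibration Suppression for Flexible Spacecraft Subject to Disturbances of Unknown Frequencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how fast attitude and rate feedback can suppress the vibration of a flexible spacecraft when each axis is disturbed by $N$ sinusoids of unknown frequencies, amplitudes and phases. We use the model of Bao, Lu, Deng and Chen, with known diagonal modal matrices, distinct modal frequencies and the hub initially at rest, and we add a remainder torque of bounded root-mean-square value. We first prove a lower bound on the worst-case amplitude of each mode. It holds at every time and for every causal control law, even if the inertia is known. We then construct a finite-dimensional time-varying law that needs only a bound on the inertia and attains the lower bound in the limit of light damping. The bound is evaluated in closed form for horizons of up to $2N$ modal time constants. In particular, no law improves the worst-case natural decay of a mode with decay rate $c$ before the time $\frac{8N}{ec}\epsilon^{1/(2N)}$, where $\epsilon$ is the ratio of the remainder to the initial vibration torque. In the limit of light damping, the exponent $1/(2N)$ is sharp, and it becomes $1/N$ for known, worst-placed frequencies.

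**Index Terms.** Flexible spacecraft, vibration suppression, unknown frequencies, performance limitation, minimax control.

## I. Introduction

A flexible spacecraft is ready for precise pointing only after its appendages have stopped vibrating. The modal variables are seldom measured. The vibration must then be inferred from the torque it exerts on the hub, where it is mixed with the external disturbance.

For rigid spacecraft, internal models reject sums of sinusoids with known [1] or unknown [2] frequencies. Flexible spacecraft with known inertia and frequencies are treated in [3]. Bao, Lu, Deng and Chen [4] drop both assumptions and design an adaptive law to drive the attitude error and the modal variables to zero. Their statement is asymptotic and gives no rate. Later work on unknown frequencies includes disturbance observers for nonlinear systems [5] and regulators for noisy linear plants whose error approaches that of a known-frequency design [6]. These results do not say how much unknown frequencies must slow down vibration suppression.

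Some loss is to be expected, because a lightly damped mode resembles a sinusoid. This is a familiar difficulty in modal analysis [7]. For linear time-invariant loops, zeros near the imaginary axis constrain the transient [8], but that theory does not cover adaptive laws. The impossibility result of [9] covers nonlinear regulators but concerns the steady state. Minimum-time results such as [10] take the initial state as known. Closest to our argument are the minimax bounds for super-resolution [11], [12], which give the error of resolving nearly colliding frequencies, at best up to constant factors. We know of no earlier bound on vibration decay under such disturbances that applies to all control laws.

In this paper, we obtain such a bound and show that it is asymptotically exact. We take the model of [4] with known diagonal modal matrices and distinct modal frequencies, start the hub at rest, and allow a remainder torque of root-mean-square (RMS) value at most $\varepsilon$. Suppose that each axis carries $N\ge1$ sinusoids, and that mode $k$ has decay rate $c_k$ and initial amplitude at most $\rho_k$. Let $\varepsilon_k$ be the amplitude at which this mode exerts an RMS torque $\varepsilon$. Then, under every causal law, its worst-case amplitude at time $T$ is at least

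$$e^{-c_kT}\min\Big\{\rho_k,\ \frac{\varepsilon_k}{E_{2N}(c_kT)}\Big\},\tag{1}$$

where $E_M(\tau)$ is an explicit Bessel series, of order $\tau^M$ for small $\tau$.

For $c_kT\le2N$, the value (1) is attained in the limit of light damping, even with unknown inertia in a bounded set. This range covers the whole transient down to the amplitude $3\varepsilon_k$. For longer horizons we also find the exact limit, in variational form. If the frequencies are known but worst placed, $2N$ is replaced by $N$. Thus, in this limit, the two uncertainties admitted in [4] have very different costs: unknown inertia costs nothing, while unknown frequencies cost as much as doubling the number of sinusoids.

Several of our tools are classical. The lower bound is a two-point argument from optimal recovery [13]. The control law combines modulating functions [14], Kirszbraun's theorem [15] as used for stable decoding in [16], funnel feedback [17] and a shaped maneuver [18]. The closed form rests on an extremal property of colliding frequencies, which we prove. Colliding frequencies also appear as extremal, or conjecturally extremal, in pointwise inequalities for exponential sums [19], [20].

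Section II formulates the problem. Section III gives the lower bound, the control law and the closed form. Section IV applies them to the spacecraft of [4], and Section V concludes.

**Notation.** The imaginary unit is $\imath$, the Euclidean norm is $|\cdot|$, and $\partial$ denotes differentiation. The symbols $\|\cdot\|$ and $\operatorname{dist}$ refer to $L^2$ of the interval in use. The RMS norm is $\|f\|_T=(T^{-1}\int_0^T|f|^2dt)^{1/2}$. For $a,b\in\mathbb R^3$, $a^\times b$ is the cross product.

## II. Problem Formulation and Preliminaries

Consider the spacecraft model of [4], with an additional torque $w$:

$$
\begin{aligned}
&\dot q=\tfrac12\begin{bmatrix}q_v^\times+q_4I_3\\-q_v^T\end{bmatrix}\omega,\\
&J\dot\omega+\omega^\times J\omega+\delta\ddot\eta=u+d+w,\\
&\ddot\eta+C\dot\eta+K\eta=-\delta^T\dot\omega .
\end{aligned}\tag{2}
$$

Here $q=[q_v^T,q_4]^T$ is the attitude quaternion, $\omega$ is the angular velocity, $\eta\in\mathbb R^n$ is the modal vector, and $u$ is the control torque. The inertia $J$ lies in a nonempty bounded set $\mathcal J$ of symmetric matrices for which $J_{mb}=J-\delta\delta^T$ is positive definite. The disturbance $d$ belongs to the class $\mathcal D$ of signals

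$$d_i(t)=C_{i0}+\sum_{j=1}^{N_i}C_{ij}\sin(b_{ij}t+l_{ij}),\qquad i=1,2,3,$$

where the integers $N_i\ge0$ are given and all other constants are arbitrary.

We assume that $C=\operatorname{diag}(2c_k)$ and $K=\operatorname{diag}(\Omega_k^2+c_k^2)$, with $c_k>0$ and distinct $\Omega_k>0$. Every column $\delta_k$ of $\delta=(\delta_{ik})$ is assumed nonzero. The example in [4] satisfies these assumptions.

Put $p_k=-c_k+\imath\Omega_k$ and define the complex amplitude

$$x_k=\frac{\dot\eta_k-\bar p_k\eta_k}{\imath\Omega_k},\qquad\text{so that}\qquad \eta_k=\operatorname{Re}x_k,\quad\dot\eta_k=\operatorname{Re}(p_kx_k).$$

Fix $T,\varepsilon,\rho_1,\dots,\rho_n>0$. The hub starts at rest at the desired attitude, that is, $q(0)=q_d$ and $\omega(0)=0$. A *scenario* consists of

$$J\in\mathcal J,\qquad \xi=x(0)\in\mathbb C^n\ \text{with}\ |\xi_k|\le\rho_k,\qquad d\in\mathcal D,\qquad \|w\|_T\le\varepsilon .$$

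A *control law* is any causal map from $(q,\omega)$ to $u$ for which closed-loop solutions are unique. It may depend on all the problem data, but not on the scenario. If a solution does not exist on all of $[0,T]$, we set $|x_k(T)|=\infty$.

**Problem 2.1.** Determine the least vibration amplitude that can be guaranteed at time $T$:

$$R_k(T)=\inf_{\text{control laws}}\ \sup_{\text{scenarios}}|x_k(T)| .$$

**Remark 2.1.** The infimum includes the law of [4], with any gains and any fixed initial controller state. It also includes discontinuous and infinite-dimensional laws. No limit is placed on torque or attitude excursion, and the measurements are exact. The remainder $w$ expresses that no real disturbance is exactly a finite sum of sinusoids.

By (2), $\dot x_k=p_kx_k+\imath\Omega_k^{-1}\delta_k^T\dot\omega$. Hence

$$x_k(t)=e^{p_kt}\xi_k+Z_k[\omega](t),\qquad Z_k[\omega](t)=\frac{\imath\,\delta_k^T}{\Omega_k}\Big(\omega(t)+p_k\int_0^te^{p_k(t-s)}\omega(s)\,ds\Big).\tag{3}$$

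Since $\ddot\eta_k=\operatorname{Re}(p_k^2x_k)-\delta_k^T\dot\omega$, the hub equation becomes

$$J_{mb}\dot\omega+\omega^\times J\omega+\sum_k\delta_k\operatorname{Re}\big(p_k^2Z_k[\omega]\big)=u+y_{\xi,d}+w,\tag{4}$$

where

$$y_{\xi,d}(t)=d(t)-\sum_k\delta_k\operatorname{Re}\big(p_k^2\xi_ke^{p_kt}\big).$$

Thus $\xi$, $d$ and $w$ affect the measurements only through $y_{\xi,d}+w$.

The following quantities measure how well sinusoids can imitate a decaying envelope. For $\tau>0$ and an integer $M\ge0$, define in $L^2(0,1)$

$$D_M(\tau)=\inf_{a_j\in\mathbb C,\ \nu_j\in\mathbb R}\Big\|e^{-\tau s}-\sum_{j=1}^Ma_je^{\imath\nu_js}\Big\|,\qquad E_M(\tau)=\operatorname{dist}(e^{-\tau s},\ker\partial^M).$$

So $E_M$ is the error of best approximation by polynomials of degree less than $M$. We use the following standard duality.

**Lemma 2.1.** Let $I$ be a bounded open interval, $P\neq0$ a complex polynomial and $\lambda\in\mathbb C$. Then

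$$\operatorname{dist}\big(e^{\lambda t},\ker P(\partial)\big)=\sup_{0\ne g\in C_c^\infty(I)}\frac{|P(\lambda)|\,\big|\int_Ige^{\lambda t}dt\big|}{\|P(-\partial)g\|}.$$

*Proof:* Under the pairing $\int fh$, a function $f\in L^2(I)$ annihilates every $P(-\partial)g$ exactly when $P(\partial)f=0$ as a distribution, and hence classically. The functions $P(-\partial)g$ are therefore dense in the annihilator of $\ker P(\partial)$. The claim follows from Hilbert space duality and the identity

$$\int_I\big(P(-\partial)g\big)e^{\lambda t}dt=P(\lambda)\int_Ige^{\lambda t}dt.\qquad\Box\tag{5}$$

Let $\mathcal P_M(\tau)$ be the set of polynomials of degree at most $M$ that have only imaginary roots and satisfy $P(-\tau)=1$. These are the products $\prod_{j=1}^M(1+\beta_j(z+\tau))$ with each $\beta_j$ on the circle $\{0\}\cup\{-1/(\tau+\imath\nu):\nu\in\mathbb R\}$. Hence $\mathcal P_M(\tau)$ is compact.

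Every sum of $M$ imaginary exponentials lies in $\ker P(\partial)$ for some $P\in\mathcal P_M(\tau)$. Conversely, every element of such a kernel is a uniform limit of these sums, as one sees by splitting multiple roots and taking divided differences. Therefore

$$D_M(\tau)=\inf_{P\in\mathcal P_M(\tau)}\operatorname{dist}\big(e^{-\tau s},\ker P(\partial)\big),\qquad 0<D_M(\tau)\le E_M(\tau).\tag{6}$$

Positivity follows from compactness and Lemma 2.1, applied with one fixed nonzero $g\ge0$.

## III. Main Results

### A. Lower Bound

Define

$$S_k=\Big(\frac12\sum_{i=1}^3\delta_{ik}^2\,D_{2N_i}(c_kT)^2\Big)^{1/2},\qquad B_k(T)=e^{-c_kT}\min\Big\{\rho_k,\ \frac{\varepsilon}{|p_k|^2S_k}\Big\}.\tag{7}$$

The index $2N_i$ appears because two scenarios that the law must tell apart can use different frequencies.

**Theorem 3.1.** For every $T>0$ and every $k$, $R_k(T)\ge B_k(T)$. This holds even if $\mathcal J$ consists of one matrix.

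*Proof:* Fix $0<r<e^{c_kT}B_k(T)$. By (7), there are sums $f_i$ of $2N_i$ imaginary exponentials such that

$$\frac{r^2|p_k|^4}{2}\sum_i\delta_{ik}^2\,\|e^{-c_kTs}-f_i\|^2\le\varepsilon^2.\tag{8}$$

Let $\xi_k=re^{\imath\phi}$, let the other entries of $\xi$ vanish, and put

$$v_i(t)=\delta_{ik}\operatorname{Re}\big(p_k^2\xi_ke^{\imath\Omega_kt}f_i(t/T)\big),\qquad w(t)=\delta_k\operatorname{Re}\big(p_k^2\xi_ke^{p_kt}\big)-v(t).$$

The mean of $\|w\|_T^2$ over $\phi\in[0,2\pi]$ is the left side of (8). We can thus fix $\phi$ so that $\|w\|_T\le\varepsilon$.

Each $v_i$ is a sum of $2N_i$ real sinusoids, so $v=v'+v''$ with $v',v''\in\mathcal D$. Consider the two scenarios

$$(J,\ \xi,\ 2v',\ w)\qquad\text{and}\qquad(J,\ -\xi,\ -2v'',\ -w).$$

They satisfy

$$y_{\xi,2v'}+w=v'-v''=y_{-\xi,-2v''}-w.$$

By (4) and uniqueness of solutions, any control law produces the same $(q,\omega,u)$ in both. By (3), the two values of $x_k(T)$ differ by $2e^{p_kT}\xi_k$. One of them therefore has modulus at least $re^{-c_kT}$. Letting $r$ increase to $e^{c_kT}B_k(T)$ proves the claim. $\Box$

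**Remark 3.1.** Approaching the infimum $D_M$ may require large amplitudes, but the order $\tau^M$ does not. Fix distinct $\nu_1,\dots,\nu_M\in[-1,1]$. Interpolate $z\mapsto e^{z\tau s}$ at the nodes $\imath\nu_j$ and evaluate at $z=-1$. This gives $f(s)=\sum_ja_je^{\imath\nu_j\tau s}$ with $a_j$ independent of $\tau$. By the Hermite–Genocchi formula,

$$|e^{-\tau s}-f(s)|\le(\sqrt2\,\tau)^M/M!,\qquad 0\le s\le1.$$

With this quantity in place of $D_M$, the proof above uses only frequencies within $c_k$ of $\Omega_k$. The amplitudes are then at most a constant, depending on $N_i$, times that of the vibration torque. For $N_i=1$ and $\nu_j=\pm1$, the two scenarios use single sinusoids at $\Omega_k+c_k$ and $\Omega_k-c_k$, and the constant is $\sqrt2$.

### B. Control Law Design

We now show that the bound is attained in the *light-damping limit*. By this we mean that

$$c_k=\tau_k/T,\quad k=1,\dots,n,\qquad T\to\infty,\tag{9}$$

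with $\tau_k>0$ and $\Omega_k,\delta,N_i,\rho_k,\varepsilon,\mathcal J$ fixed. The horizon is then a fixed number of time constants and contains many oscillations. Note that $S_k$ does not depend on $T$.

The law holds the hub still while it estimates $\xi$ from the applied torque. It then cancels the estimated vibration by a maneuver on $[T-1,T]$.

#### 1) Separation of vibration and disturbance

We first show that finitely many moments of $y_{\xi,d}$ determine $\xi$, with almost the best possible sensitivity.

**Lemma 3.1.** Let $\theta>1$. Under (9), for all large $T$ there is a subspace $\mathcal H\subset C_c^\infty((0,T-1);\mathbb R^3)$, of dimension bounded independently of $T$, such that

$$|\xi_k-\xi_k'|\le\ell_k\,\|\Pi(y_{\xi,d}-y_{\xi',d'})\|_T,\qquad \ell_k=\frac{\theta^2}{|p_k|^2S_k},$$

for all $k$, all $\xi,\xi'\in\mathbb C^n$ and all $d,d'\in\mathcal D$. Here $\Pi$ is the orthogonal projection onto $\mathcal H$.

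*Proof:* Fix $k$ and write $D^{(i)}=D_{2N_i}(\tau_k)$. By (6) and Lemma 2.1, for each $P\in\mathcal P_{2N_i}(\tau_k)$ there is $g\in C_c^\infty(0,1)$ with

$$\int_0^1ge^{-\tau_ks}ds=1,\qquad\|P(-\partial)g\|<\theta/D^{(i)}.\tag{10}$$

The inequality is an open condition on $P$. By compactness, $g$ can always be taken from a finite set $\mathcal G_{ik}$, which does not depend on $T$.

Let $\Delta(s)=(y_{\xi,d}-y_{\xi',d'})(Ts)$. The function $e^{-\imath\Omega_kTs}\Delta_i(s)$ equals

$$-\tfrac12\delta_{ik}p_k^2(\xi_k-\xi_k')e^{-\tau_ks}$$

plus a linear combination of exponentials, whose exponents form two groups.

- The first group consists of $\imath T(b-\Omega_k)$, where $b\ge0$ runs over the $2N_i$ frequencies of $d_i$ and $d_i'$.
- The second consists of $-\imath T(b+\Omega_k)$ for the same $b$, of $-\imath T\Omega_k$, of $T(p_l-\imath\Omega_k)$ for $l\ne k$, and of $T(\bar p_l-\imath\Omega_k)$ for all $l$.

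The $2N_i+2n$ exponents of the second group have imaginary parts of modulus at least $\sigma T$, where $\sigma>0$ depends only on $\Omega_1,\dots,\Omega_n$.

Let $P_i$ and $Q_i$ be the polynomials whose roots are the first and the second group, respectively, both normalized to equal $1$ at $-\tau_k$. Then $P_i\in\mathcal P_{2N_i}(\tau_k)$, and $Q_i$ is a product of factors $1+\beta(z+\tau_k)$ with $|\beta|\le1/(\sigma T)$. Choose $g_i\in\mathcal G_{ik}$ satisfying (10) for $P_i$, and put $h_i=Q_i(-\partial)P_i(-\partial)g_i$. Uniformly in all frequencies, $h_i$ is bounded in $C^1$ and

$$\|h_i\|\le\theta/D^{(i)}+O(1/T).$$

Define $H:(0,1)\to\mathbb C^3$ by $H_i(s)=\delta_{ik}(D^{(i)})^2h_i(s)e^{-\imath\Omega_kTs}$. By (5), (7) and (10),

$$\int_0^1H^T\Delta\,ds=-S_k^2p_k^2(\xi_k-\xi'_k),\qquad\|H\|^2\le2\theta^2S_k^2+O(1/T).$$

One integration by parts gives $\int_0^1H^TH\,ds=O(1/T)$. Hence, for large $T$ and every real $\phi$,

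$$\|\operatorname{Re}(e^{\imath\phi}H)\|^2=\tfrac12\|H\|^2+O(1/T)\le\theta^4S_k^2.\tag{11}$$

Since $\Delta$ is real, we can choose $\phi$ so that

$$S_k^2|p_k|^2|\xi_k-\xi_k'|=\int_0^1\operatorname{Re}(e^{\imath\phi}H)^T\Delta\,ds.\tag{12}$$

Let $\mathcal H$ be spanned by the real and imaginary parts of $g^{(m)}(t/T)e^{-\imath\Omega_kt}$ times the $i$th coordinate vector, over all $i$, $k$, $g\in\mathcal G_{ik}$ and $0\le m\le4N_i+2n$. For large $T$, these functions are supported in $(0,T-1)$. The function $\operatorname{Re}(e^{\imath\phi}H(t/T))$ lies in $\mathcal H$, so $\Delta$ may be replaced by its projection in (12). The Cauchy–Schwarz inequality and (11) now give the claim. $\Box$

#### 2) Estimation

Fix a tolerance $\gamma>0$, and choose $\theta>1$ with $(\theta^2-1)\max_k\rho_k\le\gamma/3$. Let $\psi_1,\dots,\psi_{n_\chi}$ be a basis of $\mathcal H$ that is orthonormal for $\|\cdot\|_T$. We use it to identify $\mathcal H$ with $\mathbb R^{n_\chi}$.

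By Lemma 3.1, the map $\Pi y_{\xi,d}\mapsto\xi_k$ is well defined and $\ell_k$-Lipschitz. Kirszbraun's theorem [15] states that a Lipschitz map from a subset of one Euclidean space into another extends to the whole space with the same constant.

If $\ell_k\varepsilon<\rho_k$, let $F_k$ be such an extension, projected onto the disc of radius $\rho_k$ and then mollified at a sufficiently small scale. Otherwise, let $F_k=0$. In both cases $F_k$ is smooth, $\ell_k$-Lipschitz and bounded by $\rho_k$. Since $\|\Pi w\|_T\le\varepsilon$, every scenario satisfies

$$\big|F_k\big(\Pi(y_{\xi,d}+w)\big)-\xi_k\big|\le\min\{\rho_k,\ell_k\varepsilon\}+\frac\gamma3\le e^{\tau_k}B_k(T)+\frac{2\gamma}3.\tag{13}$$

We write $F=(F_1,\dots,F_n)$.

#### 3) Vibration cancellation

Choose a unit vector $\varpi\in\mathbb R^3$ with $\delta_k^T\varpi\ne0$ for all $k$. For $\hat\xi\in\mathbb C^n$, we seek a real function $a(\cdot,\hat\xi)\in C_c^\infty(T-1,T)$ such that

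$$\int a\,dt=0,\qquad\frac{\imath p_k\delta_k^T\varpi}{\Omega_k}\int e^{p_k(T-t)}a(t,\hat\xi)\,dt=-e^{p_kT}\hat\xi_k,\quad k=1,\dots,n.\tag{14}$$

The $2n+1$ functions $1$, $\operatorname{Re}e^{p_k(T-t)}$ and $\operatorname{Im}e^{p_k(T-t)}$ are linearly independent on every interval. Take $a$ to be a fixed nonnegative bump function of $T-t$ times a linear combination of them. Then (14) is a linear system with a positive definite Gram matrix, and its solution is real-linear in $\hat\xi$.

For $\kappa>0$, define the control law

$$
\begin{aligned}
u&=-\frac{\omega-\omega_r}{\kappa^2-|\omega-\omega_r|^2},\qquad\omega_r=\varpi\,a\big(t,F(\chi)\big),\\
\dot\chi_l&=-T^{-1}\psi_l(t)^Tu,\qquad\chi_l(0)=0,\qquad l=1,\dots,n_\chi .
\end{aligned}\tag{15}
$$

It is smooth on the open set where $|\omega-\omega_r|<\kappa$.

**Theorem 3.2.** Let $\gamma>0$. Under (9), for all large $T$ there is $\kappa>0$ such that, in every scenario, the closed loop (2), (15) has a unique solution on $[0,T]$, and

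$$|x_k(T)|\le B_k(T)+\gamma\ \ \text{for all }k,\qquad|\omega(T)|\le\gamma,\qquad|q(T)-q_d|\le\gamma .$$

The law depends on $\mathcal J$ only through a bound on the norm of $J$. Consequently, $R_k(T)-B_k(T)\to0$ in the light-damping limit.

*Proof:* On $[0,T-1]$ we have $\omega_r=0$, and on $[T-1,T]$ the state $\chi$ is constant. Thus $\omega_r$ and $\dot\omega_r$ are bounded along any solution.

Put $\tilde\omega=\omega-\omega_r$, so that $\tilde\omega(0)=0$. On the maximal interval of existence, $|\tilde\omega|<\kappa$, and (4) reads $J_{mb}\dot{\tilde\omega}=u+f$ with $f-w$ bounded. The function $V=-\frac12\ln(\kappa^2-|\tilde\omega|^2)$ satisfies

$$\dot V=-u^TJ_{mb}^{-1}(u+f)\le\tfrac14f^TJ_{mb}^{-1}f .$$

Since $f$ is square integrable, $V$ is bounded, and so are $u$ and $\chi$. The solution therefore exists on $[0,T]$ with $|\tilde\omega|<\kappa$. It is unique because the equations are locally Lipschitz in the state.

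Below, the constants in $O(\kappa)$ may depend on $T$ and on the bound on $J$, but not on the scenario. Multiply (4) by $T^{-1}\psi_l^T$ and integrate, using integration by parts for the term $J_{mb}\dot\omega$. Since $|\omega|<\kappa$ on $[0,T-1]$, we obtain

$$\chi(T-1)=\Pi(y_{\xi,d}+w)+O(\kappa).$$

Let $\hat\xi=F(\chi(T-1))$. By (3) and (14),

$$x_k(T)=e^{p_kT}(\xi_k-\hat\xi_k)+Z_k[\tilde\omega](T).$$

The last term is $O(\kappa)$. Hence (13) and the Lipschitz property of $F_k$ give

$$|x_k(T)|\le B_k(T)+2\gamma/3+O(\kappa).$$

The attitude driven by $\omega_r$ turns about a fixed axis through the total angle $\int a=0$, so it returns to $q_d$. The kinematic equation is linear in $q$, with a skew-symmetric matrix of norm $|\omega|/2$. Thus $|q(T)-q_d|\le\kappa T/2$. Also, $|\omega(T)|<\kappa$. A small $\kappa$ gives all three inequalities, and the last assertion follows from Theorem 3.1. $\Box$

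**Remark 3.2.** With $\omega_r=0$, the law (15) simply clamps the hub. Letting $\kappa\to0$ in the same proof gives $R_k(T)\le\rho_ke^{-c_kT}$ for every $T$ and every damping.

The two proofs also determine the value of knowing the frequencies.

**Corollary 3.1.** Theorems 3.1 and 3.2 remain true after either of the following changes on any of the axes.

(a) The frequencies of $d_i$ are disclosed to the designer, and $R_k$ is replaced by its supremum over the disclosed values. Then $D_{2N_i}$ in (7) becomes $D_{N_i}$.

(b) The frequencies of $d_i$ are confined to a fixed nonempty subset of $[0,\infty)$ at positive distance from $\Omega_1,\dots,\Omega_n$. Then $D_{2N_i}$ becomes $D_0$.

*Proof:* For (a), use $N_i$ terms in $f_i$ and take $v_i'=v_i''=v_i/2$ in the proof of Theorem 3.1. Both scenarios then have the same frequencies on that axis. In Lemma 3.1, the first group has only $N_i$ exponents, and all estimates are uniform in them.

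For (b), take $f_i=0$ in Theorem 3.1. In Lemma 3.1, merge the first group into the second and decrease $\sigma$ if necessary. $\Box$

### C. Evaluation of the Bound

It remains to compute $D_M$. Let $L_m$ be the Legendre polynomials and $\Phi_m$ the modified spherical Bessel functions of the first kind. We use the classical formulas [21, Ch. 10]

$$e^{zt}=\sum_{m\ge0}(2m+1)\Phi_m(z)L_m(t),\qquad\Phi_m(z)=\frac{z^m}{(2m+1)!!}\prod_{l\ge1}\Big(1+\frac{z^2}{\zeta_{m,l}^2}\Big),\tag{16}$$

where $|t|\le1$, the numbers $\zeta_{m,l}$ are positive, and $\sum_l\zeta_{m,l}^{-2}=1/(4m+6)$. By orthogonality,

$$E_M(\tau)^2=e^{-\tau}\sum_{m\ge M}(2m+1)\Phi_m(\tau/2)^2.\tag{17}$$

The next theorem says that, in the stated range, the best imitation of the envelope is obtained when all frequencies collide.

**Theorem 3.3.** If $M\ge1$ and $0<\tau\le M$, then $D_M(\tau)=E_M(\tau)$.

*Proof:* Put $h=\tau/2\le M/2$. After the substitution $t=\tau(\frac12-s)$, it suffices by (6) to show that

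$$\operatorname{dist}(e^t,\ker P(\partial))\ge\operatorname{dist}(e^t,\ker\partial^M)\quad\text{in }L^2(-h,h)\tag{18}$$

for every $P(z)=\prod_{j=1}^M(z-\imath\nu_j)$ with real $\nu_j$. We do so by turning test functions for $\partial^M$ into test functions for $P$.

*Step 1: the cost of a frequency shift.* By Lemma 2.1 and (16), for $z\ne0$,

$$\Lambda(z):=\sup_{0\ne g\in C_c^\infty(-h,h)}\frac{|\int ge^{zt}dt|^2}{\|g^{(M)}\|^2}=\frac{2h}{|z|^{2M}}\sum_{m\ge M}(2m+1)|\Phi_m(hz)|^2 .$$

The square of the right side of (18) is $\Lambda(1)$. Let $z=1-\imath\mu$ with $\mu\in[-1,1]$. For $\lambda>0$,

$$|1+\lambda z^2|\ge1+\lambda(1-\mu^2)\ge(1+\lambda)e^{-\lambda\mu^2}.$$

Applying this to each factor in (16) gives

$$|\Phi_m(hz)|^2\ge|z|^{2m}\Phi_m(h)^2e^{-h^2\mu^2/(2m+3)}.$$

Since $|z|\ge1$ and $h^2/(2m+3)\le M/8$ for $m\ge M$, it follows that

$$\Lambda(1-\imath\mu)\ge e^{-M\mu^2/8}\Lambda(1).\tag{19}$$

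*Step 2: a Poincaré inequality.* Let $g\in C_c^\infty(-1,1)$. Its $M$th derivative is orthogonal to polynomials of degree less than $M$, so $g^{(M)}=\sum_{m\ge M}a_mL_m$. By Rodrigues' formula, $M$ integrations from $-1$ give

$$g=\sum_{m\ge M}a_m\frac{(m-M)!}{(m+M)!}(t^2-1)^ML_m^{(M)} .$$

The associated Legendre functions $(1-t^2)^{M/2}L_m^{(M)}$ are orthogonal, with squared norms $\frac{(m+M)!}{(m-M)!}\|L_m\|^2$ [21, Ch. 14]. Since $(1-t^2)^{M/2}\le1$,

$$\|g\|^2\le\sum_{m\ge M}\frac{(m-M)!}{(m+M)!}|a_m|^2\|L_m\|^2\le\frac{\|g^{(M)}\|^2}{(2M)!}.$$

Now rescale to $(-h,h)$. Using $(2M)!\ge(2M/e)^{2M}$ and $eh/(2M)\le e/4<3/4$, we get

$$\|g\|\le(3/4)^M\|g^{(M)}\|,\qquad g\in C_c^\infty(-h,h).\tag{20}$$

*Step 3: comparison.* By the inequality of arithmetic and geometric means, for real $x$,

$$\frac{|P(\imath x)|^2}{|P(1)|^2}\le W(x)^M,\qquad W(x)=\frac1M\sum_{j=1}^M\frac{(x-\nu_j)^2}{1+\nu_j^2}.$$

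The quadratic $W$ is nonnegative, its leading coefficient is positive, and its leading and constant coefficients sum to $1$. Hence there are real $\alpha,\beta$ with

$$W(x)=\frac{(x-\alpha)^2+\beta^2}{1+\alpha^2+\beta^2}.$$

Let $\mu$ be the point of $[-1,1]$ nearest to $\alpha$. Take any $g_0\in C_c^\infty(-h,h)$ with $\|g_0^{(M)}\|=1$, and put $g=e^{-\imath\mu t}g_0$.

Let $\hat g_0(x)=\int g_0e^{\imath xt}dt$, and let $\|\cdot\|_{(r)}$ be the $L^r$ norm for the measure $|\hat g_0(x)|^2dx/(2\pi)$ on $\mathbb R$. Plancherel's theorem and (20) give

$$\|x\|_{(2M)}=1,\qquad\|1\|_{(2M)}\le\frac34,\qquad\frac{\|P(-\partial)g\|^2}{|P(1)|^2}\le\|W(x+\mu)\|_{(M)}^M .$$

Minkowski's inequality, applied in $L^M$ and then in $L^{2M}$, yields

$$\|W(x+\mu)\|_{(M)}\le\frac{(1+\frac34|\alpha-\mu|)^2+\frac9{16}\beta^2}{1+\alpha^2+\beta^2}\le\max\Big\{\frac{(1+\frac34|\alpha-\mu|)^2}{1+\alpha^2},\ \frac9{16}\Big\}.$$

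If $|\alpha|\le1$, the first entry is $1/(1+\mu^2)\le1-\mu^2/2$. If $|\alpha|>1$, it is $(\frac14+\frac34|\alpha|)^2/(1+\alpha^2)$, which is at most $5/8$ by the Cauchy–Schwarz inequality. In both cases the maximum is at most $1-\mu^2/8\le e^{-\mu^2/8}$.

Apply Lemma 2.1 with this $g$ and take the supremum over $g_0$. By (19),

$$\operatorname{dist}(e^t,\ker P(\partial))^2\ge e^{M\mu^2/8}\Lambda(1-\imath\mu)\ge\Lambda(1).$$

This proves (18). $\Box$

We now translate these results into settling times. Let $N_1=N_2=N_3=N\ge1$, and put

$$\varepsilon_k=\frac{\sqrt2\,\varepsilon}{|p_k|^2|\delta_k|},\qquad A_M=\frac{M!}{(2M)!\sqrt{2M+1}}.$$

By (6) and (7), $B_k(T)$ is at least the value (1). By Theorem 3.3, they are equal when $c_kT\le2N$. Moreover,

$$e^{-\tau/2}A_M\tau^M\le E_M(\tau)\le A_M\tau^M.\tag{21}$$

The left inequality follows from (16) and the first term of (17). The right one follows by interpolating $e^{-\tau s}$ at the zeros of the monic Legendre polynomial of degree $M$ on $(0,1)$, whose norm is $M!A_M$.

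**Corollary 3.2.** Let $N_1=N_2=N_3=N\ge1$.

(i) If $c_kT\le\frac{8N}{e}(\varepsilon_k/\rho_k)^{1/(2N)}$, then $R_k(T)=\rho_ke^{-c_kT}$. No law then does better in the worst case than clamping the hub.

(ii) For $0<r<\rho_k$, let $\tau_*$ be the unique solution of $e^\tau E_{2N}(\tau)=\varepsilon_k/r$. Then $R_k(T)\le r$ requires

$$c_kT\ge\min\{\ln(\rho_k/r),\ \tau_*\}.\tag{22}$$

For fixed $N$, as $\varepsilon_k/r\to0$,

$$\tau_*\sim\Big(\frac{(4N)!\,\sqrt{4N+1}}{(2N)!}\cdot\frac{\varepsilon_k}{r}\Big)^{1/(2N)}.$$

(iii) If $3\varepsilon_k\le r<\rho_k$, then $\tau_*<2N$ and (22) is sharp in the light-damping limit. Precisely, evaluate $\varepsilon_k$ and $\tau_*$ with $|p_k|$ replaced by its limit $\Omega_k$. Then, under (9), every fixed $\tau_k\in(\tau_*,2N]$ and every fixed $\tau_k>\ln(\rho_k/r)$ gives $R_k(T)<r$ for large $T$.

*Proof:* Put $M=2N$. Stirling's formula gives

$$(4M/e)^M\le(2M)!/M!\le\sqrt2\,(4M/e)^M .$$

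Hence $E_M(\tau)\le(e\tau/(4M))^M$ by (21). Part (i) follows from Theorem 3.1 and Remark 3.2.

By (16) and (17), $e^\tau E_M(\tau)$ increases strictly from $0$ to $\infty$. Part (ii) therefore follows from the lower bound (1) and from (21).

For (iii), the same estimates give

$$\big(e^ME_M(M)\big)^2\ge\frac{(e^3/16)^M}{4M+2}\ge\frac{1+M/4+M(M-1)/32}{4M+2}>\frac19,$$

where we used $e^3/16>5/4$. Thus $\tau_*<M$. The remaining claims follow from Theorems 3.2 and 3.3 and Remark 3.2. $\Box$

## IV. Example

Consider the most lightly damped mode of the spacecraft in [4]. Its data are

$$c_4=0.05725,\qquad|p_4|^2=5.2409,\qquad\delta_4=[1.2364,\,-1.6537,\,0.2251]^T .$$

Let the remainder be $80$ dB below the initial vibration torque, so that $\varepsilon_4=10^{-4}\rho_4$. We ask for a tenfold reduction, $r=\rho_4/10$. With the hub clamped, this takes $(\ln10)/c_4\approx40.2$ s.

By (17), the solutions of $e^\tau E_M(\tau)=10^{-3}$ for $M=1,2,3,4,6$ are approximately $0.00346$, $0.157$, $0.615$, $1.272$ and $2.85$. Inequality (22), and its version for known frequencies from Corollary 3.1(a), give the following lower bounds on the time needed by any control law.

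| Sinusoids per axis | Known, worst-placed frequencies | Unknown frequencies |
|---|---|---|
| 1 | 0.06 s | 2.7 s |
| 2 | 2.7 s | 22.2 s |
| 3 | 10.7 s | 40.2 s |

All entries are lower bounds at the actual damping of this spacecraft. In general we have proved attainment only in the limit (9), but the last entry is exact. Indeed, for $\tau\le\ln10$, (21) gives

$$E_6(\tau)\le A_6(\ln10)^6<6.3\times10^{-5}<\varepsilon_4/\rho_4 .$$

Hence $R_4(T)=\rho_4e^{-c_4T}$ throughout this interval. With three unknown sinusoids per axis, no feedback law can guarantee a faster first tenfold reduction than natural damping provides.

The simulation in [4] is a more favorable case. Only its third axis has an unknown frequency, and the other two axes fall under Corollary 3.1(b).

## V. Conclusion

This paper has bounded the speed of vibration suppression for the spacecraft model of [4] under sinusoidal disturbances of unknown frequencies and a small remainder torque. The lower bound holds for all causal control laws. A finite-dimensional law attains it in the light-damping limit, where unknown inertia costs nothing and unknown frequencies double the effective number of sinusoids.

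The attaining law uses a clock, high gain and exact modal data, and it serves to establish sharpness on a finite horizon. We have not determined whether $D_M(\tau)=E_M(\tau)$ holds for all $\tau>M$. Repeated modal frequencies and models with gyroscopic coupling between the hub and the modes are also not covered.
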